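# Slicing CAKE: Tight Limits on What Counterfactuals Can Buy with I.I.D. Morsels and a Finite Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

CAKE, the kernel selector of Zhao and Marcus, departs from ordinary contextual bandits by paying to run several kernels on the same morsel. We determine how much these counterfactual runs can be worth, over all learners and all classes of workloads. Suppose that morsels are i.i.d., there are $K$ kernels, and latencies lie in $[1,2]$ and take at most $2^b$ values. Any learner that reaches per-morsel regret $\varepsilon$ in $n$ morsels can then be replaced by one that runs a single kernel per morsel and reaches $2\varepsilon$ in $O\big(\frac{Kb}{\varepsilon}(n+\log\frac2\varepsilon)\big)$ morsels. If up to $K-1$ counterfactuals per morsel are charged only a fraction $c$ of their latency, the factor $Kb/\varepsilon$ becomes $Kb/(\varepsilon(c+\varepsilon/K))$. An explicit example attains this factor up to an absolute constant for all $K,b\ge2$, $c\in[0,1]$ and $\varepsilon\le1/32$. The replacement learner takes exponential time, and cannot be made polynomial in general if learning parity with noise is hard. Without the i.i.d. assumption, no such replacement exists in general.

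## 1 Introduction

A database operator may have several equivalent implementations, or *kernels*, and the fastest one can change from one batch of tuples, or *morsel*, to the next. A bandit learner runs one kernel on each morsel and sees only its latency. CAKE [20] sometimes runs them all. Zhao and Marcus argue that these *counterfactuals* are cheap and make learning far more sample efficient. They prove a consistency theorem and report strong experimental results.

How far can this idea be pushed? A successor to CAKE could use another estimator, choose its counterfactuals more cleverly, or exploit any structure in the workload. We bound all such successors at once, and construct workloads on which the bound is attained. Two difficulties arise.

**Challenge 1: No model.** A joint measurement can reveal what separate measurements never do. Shared noise cancels in a difference, and correlations may even encode the best policy. A bound for all workload classes therefore cannot rebuild counterfactuals from single runs. We *guess* them instead. Each counterfactual has only $2^b$ possible outcomes and costs at least one unit of time, so the learner's own spending limits how much must be guessed.

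**Challenge 2: Diverging guesses.** A learner may also use the timings of its ordinary runs. Copies fed different guesses then ask for different kernels, and a bandit can serve only one of them. We serve all copies from one short randomized log, and then let them compete.

Our contributions are as follows.

- **A universal limit.** For i.i.d. morsels and latencies in $[1,2]$ on a $b$-bit clock, a bandit learner on $T$ morsels matches the average cost of any given learner on $n$ morsels to within $O(Kbn/T)+e^{-n/4}$ (Theorem 1). Up to a doubling of $\varepsilon$ and an additive logarithm, counterfactuals therefore speed up learning by at most $O(Kb/\varepsilon)$. Even $K-1$ free counterfactuals per morsel give at most $O(K^2b/\varepsilon^2)$.
- **A matching example.** These factors, and those for all prices in between, are attained up to an absolute constant when $K,b\ge2$ and $\varepsilon\le1/32$ (Theorem 2).
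- **Exact rates for smooth latencies.** Take two Lipschitz kernels whose latency difference has conditional variance at most $\tau^2$, with $\tau$ at least a dimension-dependent multiple of $\varepsilon$. Learning only from counterfactuals, as CAKE does, changes the optimal learning time by a factor $\Theta(\tau^2/\varepsilon)$ relative to bandit learning (Theorem 3).
- **Two ways around the limit.** Counterfactuals can save a superpolynomial amount of computation, assuming that noisy parity is hard. They can also be indispensable on non-i.i.d. streams (Propositions 3 and 4).

For Lipschitz latencies, each extra feature multiplies the learning time by about $1/\varepsilon$. With $K$ and $b$ fixed, our limit thus says that paid counterfactuals are worth at most one feature dimension.

Section 2 fixes the model, Section 3 proves the limit, and Section 4 gives the examples. Section 5 discusses earlier work, and Section 6 concludes.

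## 2 System Model

**Workloads.** A morsel has an observable feature $x$ and a latency $Y_k$ for each kernel $k\in[K]$, $K\ge2$, when that kernel is run first. Later runs on the morsel may have other latencies, which can depend on the morsel and on the kernels already run. This allows for warm caches and fresh noise.

A *workload* $P$ is a distribution over morsels. Morsels are i.i.d. from $P$ except in Propositions 1 and 4. A workload is *order-free* if kernel $k$ takes time $Y_k$ whenever it is run on the morsel.

**Clock.** All latencies lie in $[1,2]$. A *$b$-bit clock*, $b\ge1$, means that they lie in a known set $\mathcal Y\subset[1,2]$ with $|\mathcal Y|\le2^b$.

**Learners.** A learner knows its horizon and may randomize. On each morsel it sees $x$, runs a kernel, and sees the latency. It may then adaptively request up to $K-1$ counterfactual runs, with repeats allowed. It pays the first latency plus $c$ times the others, where $c\in[0,1]$. The objective in [20] has $c=1$, and smaller $c$ models cheap spare capacity. As in that objective, inference time is not charged. We single out two types of learner.

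- A *bandit learner* requests no counterfactuals.
- A *CAKE-style learner* decides, before running anything on a morsel, whether to explore. If it explores, it runs every kernel once and records the timings. Otherwise it runs one kernel and discards the timing.

Both algorithms of [20] are CAKE-style, with or without freezing into a regret tree. We ignore their optional timeout.

**Performance.** Let $\mathrm{cost}_n(A)$ be the expected cost per morsel of a learner $A$ with horizon $n$, and let $\mathrm{first}_n(A)$ be the part due to first runs. With $f_k(x)=\mathbb E[Y_k\mid x]$, the *regret* per morsel is
$$\mathrm{cost}_n(A)-\mathbb E\min_k f_k(x).$$
For a class of workloads, the *learning time* $H^{\rm all}(\varepsilon)$ is the least horizon at which some learner has regret at most $\varepsilon$ on the whole class. We define $H^{\rm bandit}$ and $H^{\rm cake}$ in the same way for the two types above.

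## 3 Simulating Counterfactuals

Section 3.1 recalls a tool, Section 3.2 gives the simulation, and Section 3.3 specializes to CAKE-style learners.

### 3.1 Competing with many copies

We use the loss version of Exp4 [2]. In round $t$, each expert $s$ in a finite set recommends a distribution $\pi_t^s$ over kernels. Exp4 keeps a distribution $w_t$ over experts, initially uniform. It draws $k_t$ from $p_t=\sum_s w_t(s)\pi_t^s$, observes the loss $\ell_t(k_t)\in[0,1]$, and updates
$$\hat\ell_t(s)=\frac{\pi_t^s(k_t)\ell_t(k_t)}{p_t(k_t)},\qquad w_{t+1}(s)\propto w_t(s)e^{-\eta\hat\ell_t(s)}.$$

**Lemma 1.** *Fix the losses and recommendations for $T$ rounds. Suppose a fraction $\mu$ of the experts always agree with expert $s^*$. For every $\eta>0$,*
$$\mathbb E\sum_t\ell_t(k_t)\le\sum_t\langle\pi_t^{s^*},\ell_t\rangle+\frac{\ln(1/\mu)}\eta+\frac{\eta KT}2.$$

**Proof.** This is the standard analysis. We have $\sum_sw_t(s)\hat\ell_t(s)=\ell_t(k_t)$ and $\sum_sw_t(s)\hat\ell_t(s)^2\le1/p_t(k_t)$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
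$$\ln\mu-\eta\sum_t\hat\ell_t(s^*)\le\ln\operatorname{avg}_s e^{-\eta\sum_t\hat\ell_t(s)}\le-\eta\sum_t\ell_t(k_t)+\frac{\eta^2}2\sum_t\frac1{p_t(k_t)}.$$
Take expectations, using $\mathbb E\hat\ell_t(s^*)=\langle\pi_t^{s^*},\ell_t\rangle$ and $\mathbb E[1/p_t(k_t)]\le K$. ∎

### 3.2 Core algorithm

Let $A$ have horizon $n$. A *script* is a string in $\mathcal Y^{(K-1)n}$, read as a list of answers to $A$'s counterfactual requests. Algorithm 1 trains one copy of $A$ per script, using the replay method of Li et al. [14]. Most copies are fed false answers. Some are fed exactly the answers that the real kernels would have given, and it suffices to compete with those.

> **Algorithm 1: Scripted replay**
>
> **Input:** a learner $A$ with horizon $n$, a horizon $T>2Kn$, and a rate $\eta$.
>
> 1. Draw a random seed for $A$, shared by all copies.
> 2. On each of the first $2Kn$ morsels, run a uniformly random kernel. Log the feature, kernel and latency.
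> 3. For each script $s$, start a copy of $A$ and scan the log until the copy has accepted $n$ entries or the log ends.
>    - Let $\pi_i^s$ be the map from features to first kernels that the copy uses after accepting $i-1$ entries.
>    - If this map disagrees with the logged kernel, skip the entry and leave the copy unchanged.
>    - Otherwise accept the entry. Give the copy the feature and logged latency, and answer each counterfactual request with the next unread symbol of $s$.
> 4. Set any map not reached to the constant kernel 1. Expert $s$ recommends $\pi_i^s(x)$ with $i$ uniform in $[n]$.
> 5. Run Exp4 over these experts on the remaining morsels, with loss $Y-1$.

**Theorem 1 (Bandit simulation).** *Assume i.i.d. morsels and a $b$-bit clock. For every learner $A$ with horizon $n$ and every $T$, each of the following bounds is achieved by a bandit learner $B$, simultaneously on all workloads:*
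$$\text{(a) if }c>0,\qquad \mathrm{cost}_T(B)\le\mathrm{cost}_n(A)+\frac{2Kn}T+\frac{Kbn}{2cT}+e^{-n/4};$$
$$\text{(b) for all }c,\qquad \mathrm{cost}_T(B)\le\mathrm{cost}_n(A)+\frac{2Kn}T+K\sqrt{\frac{2bn}T}+e^{-n/4}.$$

**Proof.** If $T\le2Kn$, any bandit learner will do, because its cost is at most 2 and $\mathrm{cost}_n(A)\ge1$. Otherwise let $B$ be Algorithm 1. Let $Q$ be the expected number of counterfactuals requested by $A$. Each costs at least $c$, so
$$\mathrm{cost}_n(A)\ge\mathrm{first}_n(A)+cQ/n.\tag{1}$$

*The truthful copy.* For the analysis, extend the log to an infinite i.i.d. sequence, independent of the morsels in step 5. Consider a copy whose requests are answered with the true latencies of the logged morsels.

Given the past and the current morsel, this copy accepts with probability exactly $1/K$. The acceptance indicators are therefore independent, and each accepted morsel has law $P$ given the seed and the earlier accepted morsels. So the first $n$ acceptances form a genuine run of $A$.

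Let $\pi_1,\dots,\pi_n$ be the maps used in this run, and let $Q^*$ be its number of requests. Writing $F(\pi)=\mathbb E\,Y_{\pi(x)}$ for a fresh morsel, we have
$$\mathbb E\,\frac1n\sum_iF(\pi_i)=\mathrm{first}_n(A),\qquad\mathbb E Q^*=Q.$$
The number of acceptances available in $2Kn$ entries is binomial with mean $2n$. By Chernoff's bound, the run finishes within the real log except with probability $e^{-n/4}$.

*Many scripts are truthful.* List the answers that the truthful copy receives within the real log. There are at most $Q^*$ of them. By induction over the log, every script that begins with this list reproduces the truthful copy. These scripts form a fraction at least $2^{-bQ^*}$ of all scripts, and they all define the same expert. Since $F\in[1,2]$, this expert has expected latency at most $\mathrm{first}_n(A)+e^{-n/4}$.

*Competing.* Condition on the seed and on all morsels and logged kernels, including the unobserved latencies. Apply Lemma 1 to step 5, and then average. Each logging step has loss at most 1, so
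$$\mathrm{cost}_T(B)\le\mathrm{first}_n(A)+e^{-n/4}+\frac{2Kn}T+\frac{bQ}{\eta T}+\frac{\eta K}2.\tag{2}$$
For (a), take $\eta=bn/(cT)$. The cost of guessing, $bQ/(\eta T)$, is then $cQ/n$, which $A$ has already paid by (1). For (b), use $Q\le Kn$ and take $\eta=\sqrt{2bn/T}$. ∎

The proof never uses the fact that the answers are latencies. It applies equally if each request returns $b$ bits of advice from an oracle that knows $P$. Part (a) also holds if the cap $K-1$ is replaced by any finite cap.

**Corollary 1.** *For every class of i.i.d. workloads on a $b$-bit clock and every $0<\varepsilon\le1$,*
$$H^{\rm bandit}(2\varepsilon)\le\Big\lceil18\,\Gamma\,\big(H^{\rm all}(\varepsilon)+4\ln(3/\varepsilon)\big)\Big\rceil,\qquad\Gamma=\frac{Kb}{\varepsilon\,(c+\varepsilon/K)}.$$

**Proof.** Restarting a learner after each horizon preserves its cost per morsel. We may therefore assume regret $\varepsilon$ at a horizon $n$ between $4\ln(3/\varepsilon)$ and $H^{\rm all}(\varepsilon)+4\ln(3/\varepsilon)$. Then $e^{-n/4}\le\varepsilon/3$.

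Take $T=\lceil18\Gamma n\rceil$. Since $\Gamma\ge2K/(3\varepsilon)$, we have $2Kn/T\le\varepsilon/6$. If $c\ge\varepsilon/K$, then $\Gamma\ge Kb/(2c\varepsilon)$, and the remaining term in (a) is at most $\varepsilon/18$. Otherwise $\Gamma\ge K^2b/(2\varepsilon^2)$, and the remaining term in (b) is at most $\varepsilon\sqrt{2/9}<\varepsilon/2$. ∎

### 3.3 CAKE-style learners

A CAKE-style learner discards its ordinary timings, so its copies need no log. The simulation then works for morsels in any order.

**Proposition 1.** *Assume a $b$-bit clock. Let $A$ be CAKE-style with horizon $T$, and let $\bar X>0$. There is a bandit learner whose expected latency per morsel is at most*
$$\mathrm{first}_T(A)+K\sqrt{2b\bar X/T}$$
*on every fixed sequence of morsels on which $A$ explores at most $\bar X$ times in expectation.*

**Proof.** Draw a seed. For each script in $\mathcal Y^{KT}$, run a copy of $A$ on the real features, and supply all $K$ timings of each exploration from the script. The copy's first kernel is its recommendation. If the real run explores $X$ times, a fraction at least $2^{-bKX}$ of the copies reproduce it. Apply Lemma 1 with $\eta=\sqrt{2b\bar X/T}$ and average over the seed. ∎

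There is also a limit on what a learner can gain by abandoning CAKE's design.

**Proposition 2.** *For every class of order-free i.i.d. workloads and $0<\varepsilon\le1$, we have $H^{\rm cake}(2\varepsilon)\le\lceil2KH^{\rm all}(\varepsilon)/\varepsilon\rceil$.*

**Proof.** Let $A$ have horizon $n$. Explore on $n$ morsels, paying at most $2K$ for each, and simulate $A$ on the recorded timings. Afterwards use a uniformly random one of its $n$ maps on each morsel. At horizon $T\ge n$, the cost is at most $\mathrm{first}_n(A)+2Kn/T$. ∎

## 4 Hard Workloads

Our examples address four questions.

- Is the factor $\Gamma$ attained?
- What happens under smoothness assumptions like those of [20]?
- Can the simulation be made efficient?
- Does it need i.i.d. morsels?

### 4.1 The limit is attained

We hide the best policy in the low-order digits of the latencies, masked by noise that all kernels share. One run reveals nothing through these digits, while two runs reveal linear equations.

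**Theorem 2 (Tightness).** *Let $K,b\ge2$, $c\in[0,1]$, $0<\varepsilon\le1/32$, and let $m\ge\max\{16,Kb\}$ be an integer. There is a finite class of order-free i.i.d. workloads on a $b$-bit clock with*
$$H^{\rm cake}(\varepsilon)\le\frac{73\,(c+\varepsilon/K)\,m}{b\,\varepsilon},\qquad H^{\rm bandit}(2\varepsilon)>\frac{Km}{192000\,\varepsilon^2}.$$

The ratio of these bounds is $\Omega(\Gamma)$, and for large $m$ the logarithm in Corollary 1 is negligible. So Corollary 1 is tight in $K$, $b$, $c$ and $\varepsilon$ simultaneously.

**Construction.** Put $\theta=16\varepsilon\le1/2$ and $J=\lfloor K/2\rfloor$. Label $2J$ of the kernels by $(j,s)\in[J]\times\{\pm1\}$. If $K$ is odd, one kernel is left unpaired. A workload is indexed by a secret $(j,e)\in[J]\times\mathbb F_2^m$, encoded as a vector $z\in\mathbb F_2^{m'}$ with $m'=m+\lceil\log_2J\rceil$. A morsel is drawn as follows.

1. Its feature consists of a uniform $u\in\mathbb F_2^m$ and independent uniform matrices $G_2,\dots,G_K\in\mathbb F_2^{(b-1)\times m'}$. Set $G_1=0$ and $v_e=(-1)^{\langle e,u\rangle}$.
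2. Given the feature, draw independent signs $S_k\in\{\pm1\}$. In the secret pair, $S_{(j,s)}$ has mean $-\theta sv_e$. All other signs are fair.
3. Draw an independent uniform $U\in\mathbb F_2^{b-1}$, and let $D_k=U+G_kz$. Reading $D_k$ as a binary integer, set
$$Y_k=1+\frac{1+S_k}4+\frac{D_k}{2^b}.$$

There are $2^b$ possible latencies, and $Y_k$ determines $(S_k,D_k)$. The best kernel is $(j,v_e)$. If a bandit learner runs $(j_t,s_t)$ at time $t$, with $j_t=0$ for the unpaired kernel, its regret is
$$\frac\theta4(1-\mathrm{gain}),\qquad\mathrm{gain}=\frac1T\,\mathbb E\sum_t\mathbf 1\{j_t=j\}\,s_tv_{t,e}.\tag{3}$$

Each single $D_k$ is uniform and independent of the feature and the signs. A bandit learner could therefore generate the matrices and digits by itself, and only $u$ and the observed signs carry information.

**Lemma 2.** *Let $0<\theta\le1/2$, $m\ge12$ and $Jm\le2^{m/2}$. If $T\le Jm/(250\theta^2)$, every bandit learner has gain less than $1/2$ for some secret.*

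**Proof.** Let $P_0$ be the law of the learner's history, including its coins, when all signs are fair. Let $N_j$ count its runs in pair $j$. Fix $j$ with $\mathbb E_0N_j\le T/J$, and put $r=\lfloor8T/J\rfloor$. Then $P_0(N_j>r)\le1/8$.

*Truncation.* Let $I_t$ indicate that round $t$ is among the first $r$ runs in pair $j$. Let $P_e$ be the law for secret $(j,e)$, modified so that the observed sign is fair whenever $I_t=0$. Write $\bar P=\operatorname{avg}_eP_e$, and let $y_t$ be $-s_t$ times the observed sign. The likelihood ratios of $P_e$ and $\bar P$ against $P_0$ are
$$L_{e,t}=\prod_{i\le t}(1+\theta I_iy_iv_{i,e}),\qquad Z_t=\operatorname{avg}_eL_{e,t}.$$
The posterior of $e$ before round $t$ is $w_t(e)=2^{-m}L_{e,t-1}/Z_{t-1}$. Put $\rho_t=\sum_ew_t(e)v_{t,e}\in[-1,1]$, so that
$$Z_t/Z_{t-1}=1+\theta I_ty_t\rho_t.$$

*The posterior stays spread out.* The vector $u_t$ is independent of the past, and the functions $v_e$ are orthonormal. Hence $\mathbb E_0\rho_t^2=\mathbb E_0\|w_t\|_2^2$. Convexity of $a\mapsto a^{-2}$ gives
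$$\|w_t\|_2^2=2^{-m}\frac{\operatorname{avg}_eL_{e,t-1}^2}{Z_{t-1}^2}\le2^{-m}\operatorname{avg}_{e,e'}\Big(\frac{L_{e,t-1}}{L_{e',t-1}}\Big)^2.$$
Each squared ratio changes only in rounds with $I_i=1$. In such a round it is multiplied by a factor whose conditional mean under $P_0$ is at most
$$\cosh\Big(2\ln\frac{1+\theta}{1-\theta}\Big)\le e^{10\theta^2}.$$
Here we used $\cosh a\le e^{a^2/2}$ and $\ln\frac{1+\theta}{1-\theta}\le2.2\,\theta$. Thus $(L_{e,t}/L_{e',t})^2\exp(-10\theta^2\sum_{i\le t}I_i)$ is a supermartingale. Since $\sum_iI_i\le r$ and $10\theta^2r\le0.32m$,
$$\mathbb E_0\rho_t^2\le2^{-m}e^{0.32m}\le2^{-m/2}.\tag{4}$$

*The mixture is close to $P_0$.* By (4),
$$\mathrm{KL}(P_0\|\bar P)=\sum_t\mathbb E_0\Big[-\tfrac12\ln(1-\theta^2I_t\rho_t^2)\Big]\le\theta^2T2^{-m/2}\le\frac1{250}.$$
Pinsker's inequality gives $\mathrm{TV}(P_0,\bar P)<1/20$.

*Bounding the gain.* In the true workload, the normalized sum in (3) is at most
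$$\frac1T\sum_tI_ts_tv_{t,e}+\mathbf 1\{N_j>r\}.$$
This quantity is determined by $e$ and the history up to the choice of the $(r+1)$st run in pair $j$. It therefore has the same law under $P_e$.

Average over $e$, and condition the $t$th term on everything the learner has seen when it acts. This replaces $v_{t,e}$ by $\rho_t$. The average gain is thus at most $\bar{\mathbb E}W$, where
$$W=\frac1T\sum_t|\rho_t|+\mathbf 1\{N_j>r\}\in[0,2].$$
Finally,
$$\bar{\mathbb E}W\le\mathbb E_0W+2\,\mathrm{TV}(P_0,\bar P)\le2^{-m/4}+\frac18+\frac1{10}<\frac12.\qquad∎$$

**Proof of Theorem 2.** We have $J\le m/4$ and $m\ge16$, so $Jm\le2^{m/2}$. By Lemma 2 and (3), every bandit learner has worst-case regret above $\theta/8=2\varepsilon$ at every horizon $T\le Jm/(64000\varepsilon^2)$. Since $J\ge K/3$, the lower bound follows.

For the upper bound, an exploration reveals $D_k-D_1=G_kz$ for every $k\ge2$. These are $(K-1)(b-1)\ge Kb/4$ independent uniform linear equations in $z$. Explore until the equations have full rank, solve for $z$, and run the best kernel from then on.

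The expected number of equations needed is
$$\sum_{i=1}^{m'}\frac1{1-2^{-i}}\le m'+2\le2m.$$
So the expected number of explorations is at most $8m/(Kb)+1\le9m/(Kb)$. Each adds at most $\theta/2+2cK=8\varepsilon+2cK$ to the total regret. At any horizon, the total is therefore at most $72(c+\varepsilon/K)m/b$. Divide by $\varepsilon$ and round up; the quotient is at least 72 because $m\ge Kb$. ∎

### 4.2 Smooth latencies

The workloads above are artificial, but ordinary shared noise also produces a speed-up of order $1/\varepsilon$.

Let $K=2$ and $c=1$. Let $\mathcal L(d,\tau)$ consist of the order-free workloads with features in $[0,1]^d$ such that $f_1$ and $f_2$ are 1-Lipschitz in the sup norm and $\operatorname{Var}(Y_2-Y_1\mid x)\le\tau^2$. No clock restriction is imposed. A small $\tau$ means that whatever the features fail to explain affects both kernels alike.

**Theorem 3.** *For $256(d+1)\varepsilon\le\tau\le1$, the class $\mathcal L(d,\tau)$ satisfies*
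$$H^{\rm bandit}(\varepsilon)=\Theta\big(\varepsilon^{-(d+2)}\big),\qquad H^{\rm cake}(\varepsilon)=\Theta\big(\tau^2\varepsilon^{-(d+3)}\big),$$
*and $H^{\rm all}(\varepsilon)$ has the order of the smaller of the two. The constants depend only on $d$. The lower bounds use only $O(1/\tau)$ latency values.*

The crossover is at $\tau^2\asymp\varepsilon$. At $\tau\asymp\varepsilon$, CAKE-style learning is faster by a factor $\Theta(1/\varepsilon)$, even on a clock with $b=O(\log(1/\varepsilon))$. This matches Corollary 1 up to the factor $b$. At $\tau\asymp1$ it is slower by $\Theta(1/\varepsilon)$, which matches Proposition 2.

**Proof.** *Upper bounds.* Divide the feature space into $N=O(\varepsilon^{-d})$ cubes of side $h\le\varepsilon/16$. The gap $g=f_2-f_1$ varies by at most $2h$ on a cube. Using the best constant kernel on each cube therefore has regret at most $2h$.

A bandit learner can apply Lemma 1 to the $2^N$ assignments of kernels to cubes. Its regret is at most $2h+2\sqrt{N/T}$, so $T=O(N/\varepsilon^2)$ suffices.

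A CAKE-style learner can explore the first $r=\lceil32\tau^2/\varepsilon^2\rceil$ morsels in each cube, and then follow the sign of the average observed difference. Within a cube, one difference has variance at most $\tau^2+h^2\le2\tau^2$. The expected loss from choosing the wrong sign is at most the mean absolute error of the average, which is at most $\sqrt{2\tau^2/r}\le\varepsilon/4$. Exploration adds at most $3rN$ to the total regret. So $T=O(rN/\varepsilon)$ suffices.

*Hard instances.* Now choose $h$ with $1/h$ an integer and $16(d+1)\varepsilon\le h\le32(d+1)\varepsilon$. Put $\delta=\tau/8$, so that $h\le\delta$. Let $x$ be uniform, and divide $[0,1]^d$ into $N=h^{-d}$ cubes.

Let $\psi(x)\le h/2$ be the distance from $x$ to the boundary of its cube. Its mean on each cube is $h/(2(d+1))$. For $\sigma\in\{\pm1\}^N$, put $g_\sigma=\sigma_j\psi$ on cube $j$. This function is 1-Lipschitz.

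Let $R=\lfloor1/(2\delta)\rfloor$, and let $U$ be an independent integer with $\Pr(U=i)=p_i\propto(R-|i|)_+^2$. Given $x$, let $\zeta$ be a sign with mean $g_\sigma(x)/\delta$, independent of $U$. Set
$$Y_1=\tfrac32+\delta U,\qquad Y_2=\tfrac32+\delta(U+\zeta).$$
These workloads belong to $\mathcal L(d,\tau)$ and use $2R+1$ latency values.

*Information per run.* Flip $\sigma_j$, fix $x$ in cube $j$, and put $a=\psi(x)/\delta\le1/2$. A first run of kernel 1 carries no information. For a first run of kernel 2, the two laws of $U+\zeta$ are
$$\tfrac12(p_{i-1}+p_{i+1})\pm\tfrac a2(p_{i-1}-p_{i+1}).$$
Their KL divergence is at most their $\chi^2$ divergence, which is at most
$$4a^2\sum_i\frac{(p_{i-1}-p_{i+1})^2}{p_{i-1}+p_{i+1}}\le8a^2\sum_i\big(\sqrt{p_{i-1}}-\sqrt{p_{i+1}}\big)^2=O(a^2/R^2)=O(h^2).$$
Here terms with a zero denominator are omitted, and the last sum has $O(R)$ nonzero terms, each of size $O(R^{-3})$.

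Given either first latency, a counterfactual reveals at most $\zeta$. Either $\zeta$ is already determined, or the flip changes its conditional log-odds by $2\ln\frac{1+a}{1-a}=O(a)$. Bernoulli laws whose log-odds differ by $\lambda$ have KL divergence at most $\lambda^2/8$. Each counterfactual thus contributes $O(h^2/\tau^2)$.

*Lower bounds.* Suppose that a learner has regret at most $\varepsilon$ for every $\sigma$. Let $P_\sigma$ be the law of its recorded history, let $\sigma^j$ be $\sigma$ with sign $j$ flipped, and let $Q_j$ count its counterfactuals in cube $j$. Each counterfactual costs at least 1, so $\sum_j\mathbb E_\sigma Q_j\le\varepsilon T$. The chain rule gives
$$\mathrm{KL}(P_\sigma\|P_{\sigma^j})=O\big(h^2T/N+h^2\,\mathbb E_\sigma Q_j/\tau^2\big).$$
For a bandit learner, the second term vanishes. For a CAKE-style learner, the first can be dropped, because only explorations are recorded and $\tau\le1$. The average divergence over $j$ and $\sigma$ is therefore $O(h^{d+2}T\Lambda)$, where $\Lambda$ equals $1$, $\varepsilon/\tau^2$ and $1+\varepsilon/\tau^2$ for bandit, CAKE-style and general learners, respectively.

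Let $t_j=\operatorname{avg}_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^j})$. If the average divergence were at most $1/2$, Pinsker's and Jensen's inequalities would give $\operatorname{avg}_jt_j\le1/2$. At any time and any interior point of cube $j$, the first kernel is wrong with probability at least $(1-t_j)/2$, averaged over $\sigma$. The average regret would then be at least $h/(8(d+1))\ge2\varepsilon$, a contradiction. Hence $T=\Omega(\varepsilon^{-(d+2)}/\Lambda)$, which gives all three bounds. ∎

### 4.3 Computational overhead

Algorithm 1 enumerates exponentially many scripts. A standard assumption rules out an efficient substitute.

The *decisional learning parity with noise* (LPN) assumption [4], at noise rate $1/4$, concerns samples $(u,y)$ with $u$ uniform in $\mathbb F_2^m$. In one case, $y=(-1)^{\langle e,u\rangle}$ with probability $3/4$, for a fixed uniformly random $e$. In the other, $y$ is an independent fair sign. The assumption is that no probabilistic polynomial-time algorithm distinguishes the two cases with constant advantage.

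**Proposition 3.** *Take the classes of Theorem 2 with $K=b=2$, $c=1$ and $\varepsilon=1/32$. A polynomial-time CAKE-style learner has regret at most $1/32$ after $O(m)$ morsels. Under decisional LPN, no polynomial-time bandit learner with polynomial horizon has regret at most $1/16$ on these classes for all large $m$.*

**Proof.** The CAKE-style learner of Theorem 2 only needs Gaussian elimination.

Suppose that such a bandit learner exists. Given samples $(u_t,y_t)$, show it $u_t$ and a fresh uniform matrix. When it chooses $s_t$, return the latency made of the sign $-s_ty_t$ and a fresh uniform digit.

For parity samples, this reproduces the workload with secret $e$ and $\theta=1/2$. By (3) the gain is at least $1/2$, so the returned sign at a uniformly random time has mean at most $-1/4$. For fair labels, it has mean zero. Reporting this sign distinguishes the cases with advantage $1/8$. ∎

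### 4.4 Ordered streams

Morsels read in storage order need not be i.i.d. Proposition 1 still applies to CAKE-style learners, but a general learner can escape the limit.

**Proposition 4.** *Let $K=2$ and $c=1$. For every $L\ge1$, there is a class of streams of independent, non-identically distributed morsels, with latencies in $\{1,\frac32,2\}$, for which the following holds at every horizon divisible by $2L+1$. Some learner has regret at most $2/(2L+1)$ per morsel, whereas every bandit learner has worst-case regret at least $1/12$.*

**Proof.** The feature is the position in the stream. Each block of $2L+1$ morsels has its own secret values $\kappa,z_1,\dots,z_L,z'_1,\dots,z'_L\in\{1,2\}$.

- On morsel 0, $Y_1$ is uniform on $\{1,2\}$. We set $Y_2=Y_1$ if $\kappa=1$, and $Y_2=3-Y_1$ otherwise.
- On morsel $i\in[L]$, kernel $\kappa$ takes time $3/2$ if $z_i=1$, and a uniform time in $\{1,2\}$ otherwise. The other kernel behaves in the same way with $z_i'$.
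- On morsel $L+i$, kernel $z_i$ takes time 1 and the other takes time 2.

Both kernels have mean $3/2$ on morsels $0,\dots,L$. One counterfactual on morsel 0 reveals $\kappa$. Running kernel $\kappa$ then reveals every $z_i$, so the total regret per block is at most 2.

Now draw all secrets independently and uniformly. A bandit learner's history through morsel $L$ is independent of $\kappa$. It therefore runs the other kernel on morsel $i$ with probability $1/2$. In that event, it sees nothing that depends on $z_i$ before morsel $L+i$, where it errs with probability $1/2$. Its regret per block is at least $L/4\ge(2L+1)/12$. ∎

## 5 Related Work

Zhao and Marcus [20] supply the cost model and the explore-or-exploit design. Their theorem concerns the consistency of a weighted estimator and does not compare kinds of feedback. Seldin et al. [17] and Yun et al. [19] bound regret with paid observations for finitely many arms, and Bacchiocchi et al. [3] study queries that reveal the best arm. Paired feedback has recently been studied for Lipschitz and nonconvex losses [8, 9] and for Gaussian processes [12]. Each of these works analyzes a particular problem class. We know of no earlier determination of the largest possible gain from paid runs over all classes.

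The ingredients of Algorithm 1 are known: replay from a uniform log [14], Exp4 [2], and the creation of experts by enumerating missing feedback. Daniely and Helbertal [7] use enumeration to bound the price of bandit information in multiclass prediction. Hopkins et al. [11] enumerate labelings of a sample to reduce agnostic learning to realizable learning. Square-root conversions to one-sided feedback go back to apple tasting [10]. Theorem 1 combines these tools for learners that mix free and paid feedback, and charges the cost of guessing to the price of the guessed runs.

The masking in Theorem 2 is a one-time pad. Its arrangement of kernels into pairs follows Ito [13]. For $N$ experts and i.i.d. contexts, Agarwal et al. [1] proved a total regret lower bound of $\Omega(\sqrt{KT\log N/\log K})$, which would leave a logarithmic gap in Theorem 2. Chase, Ito and Mehalel [6] obtained the tight bound $\Omega(\sqrt{KT\log(N/K)})$ against an adaptive adversary, and conjectured it for an oblivious one. Lemma 2 gives this order with i.i.d. contexts when $N$ is at least a sufficiently large fixed power of $K$ and $T\gtrsim K\log N$. It does not cover smaller $N$.

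The bandit rate in Theorem 3 is the classical one for Lipschitz contexts [15, 16], and the lower bounds use Assouad's method [18]. Variance reduction by pairing is also classical [5]. Theorem 3 identifies the noise level at which pairing repays the cost of the second run.

## 6 Conclusion

For i.i.d. morsels with latencies in $[1,2]$ on a $b$-bit clock, paid counterfactuals speed up learning by at most $O(Kb/\varepsilon)$, up to a doubling of $\varepsilon$ and an additive logarithm. Some workloads attain this factor. It is large at practical accuracies, so the limit is consistent with CAKE's measured gains. Beyond it, counterfactuals can still save computation, or exploit the order of a stream through the timings that CAKE discards. It remains open whether the simulation can be made efficient for shallow regret trees, and how the limit changes when queries are i.i.d. but the morsels within a query are dependent.
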